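# The Best Initial Hyperplane for the Dual Minimum-Norm-Point Algorithm: Exponential Lower Bounds and NP-Hardness

Claude

*Autonomous unpublished manuscript*

**Abstract** The dual algorithm of Fujishige and Zhan finds the minimum-norm point in a polytope by rotating a separating supporting-hyperplane, after lifting the polytope by one dimension if necessary. We ask how much the choice of the initial hyperplane can help. For an $n$-dimensional simplex some choice gives at most $n$ major cycles. One more point destroys this property. For every $n\ge5$ we construct $n+2$ integer points in $\mathbf R^n$, with the origin inside their convex hull, for which the lifted problem takes at least $2^{(n-1)/2}$ major cycles from every initial hyperplane and supporting point. We also show that it is NP-hard to distinguish inputs for which some start gives at most $n$ major cycles from inputs for which every start gives at least $2^{n/3}$. Cycles with a zero rotation are included in these counts.

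## 1. Introduction

S. Fujishige and P. Zhan [7] proposed a dual algorithm for the problem

$$\text{Minimize }\|X\|\quad\text{subject to }X\in \mathrm C(P),\tag{1.1}$$

where $\mathrm C(P)$ is the convex hull of a set $P$ of $m$ points in $\mathbf R^n$. Their algorithm is started from a separating supporting-hyperplane and a supporting point in $P$. If no such hyperplane is at hand, $P$ is replaced by its lift $P'=P\times\{1\}$. The initial hyperplane $x_{n+1}=1$ then gives P. Wolfe's primal algorithm [9].

Finiteness is proved in [7] by counting corrals. Experiments there suggest that the running time depends strongly on the initial hyperplane. This raises the question whether a suitable initialization improves finiteness to a polynomial bound.

J. A. De Loera, J. Haddock and L. Rademacher [5] showed that Wolfe's algorithm is exponential when it inserts the improving point of least norm. Y. Disser and N. Mosis [6] proved the same for Wolfe's original rule and for several others. Their result bounds the dual algorithm from below for the single hyperplane $x_{n+1}=1$ and a prescribed supporting point. For the simplex method, A. E. Black [2] obtained a lower bound valid for every choice of shadow. We know of no lower bound for the dual algorithm that is valid for every start.

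Let $\nu(P)$ be the least number of major cycles over all initial hyperplanes (lifted or not), supporting points, and ways of breaking ties. In Section 2 we show that $\nu(P)\le n$ if the minimal face containing the solution is a simplex.

In Sections 3 and 4 we show that the assumption on the face cannot be dropped. For all $k,r\ge1$ we construct $2rk+6$ points in $\mathbf R^{2k+4}$, with the origin inside their hull, such that

$$\nu(P)\ge 3(r+1)^k.\tag{1.2}$$

For $r=1$ this is a set of $n+2$ points. Counting corrals gives the upper bound $(r+1)^{O(k)}$. Hence that count is optimal up to a constant factor in the exponent, even when the best start is supplied free of charge.

In Section 5 we show that it is NP-hard to distinguish $\nu(P)\le n$ from $\nu(P)\ge2^{n/3}$, although (1.1) itself is solvable in polynomial time.

It should be noted that we keep the insertion rule of [7] and count all major cycles. In our examples every sequence of rotations ends in a position from which exponentially many cycles with zero rotation follow. No lower bound on the number of nonzero rotations is claimed.

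## 2. The Dual Algorithm with an Arbitrary Start

Let $\mathrm A(Q)$ denote the affine hull of $Q$. An affinely independent set $Q\subseteq P$ is a *corral* if the minimum-norm point $X$ of $\mathrm A(Q)$ lies in the relative interior of $\mathrm C(Q)$. We call $X$ the *point of* the corral. It satisfies $X^\top V=\|X\|^2$ for $V\in Q$. A point $V$ is *improving* at $X$ if $X^\top V<\|X\|^2$.

For $u\in\mathbf R^n$ let $\mathrm F(u)$ be the face of $\mathrm C(P)$ on which $V\mapsto u^\top V$ is minimized. In particular $\mathrm F(0)=\mathrm C(P)$. We use the following form of the algorithm.

**The Dual Algorithm**

**Input:** $P$ and a *start*, that is, any $u\in\mathbf R^n$ and any $X\in P\cap\mathrm F(u)$.

**Step 0:** Put $Q:=\{X\}$.

**Step 1:** Stop if no point of $P$ is improving. Otherwise take the largest $\tau\ge0$ with $X\in\mathrm F(u+\tau X)$ and put $u:=u+\tau X$. Insert into $Q$ a point $V\in P\cap\mathrm F(u)$ that minimizes $X^\top V$.

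**Step 2:** Compute the minimum-norm point $Y$ of $\mathrm A(Q)$. If $Q$ is a corral, put $X:=Y$ and return to Step 1.

**Step 3:** Move $X$ along the segment to $Y$ as far as $\mathrm C(Q)$ permits. Delete from $Q$ the points whose coefficients in $X$ vanish, and return to Step 2.

(End)

This covers both versions in [7]. Orient a separating supporting-hyperplane so that $u^\top V\ge d\ge0$ on $\mathrm C(P)$. The hyperplanes $\pi(\lambda)$ of [7] pass through $X$ and have normals $u+\tau X$. For $\tau>0$ we have $(u+\tau X)^\top X>0$, so they separate exactly when $X\in\mathrm F(u+\tau X)$.

For the lift $P'$ the normal $(u,\theta)$ becomes $(u,\theta)+\tau(X,1)$. Its last coordinate affects none of the steps, and every $u\in\mathbf R^n$ occurs for large $\theta$.

We count one *major cycle* for each insertion, so that $\nu(P)$ is the least number of insertions in a run. We use the following facts from [7, 9]. The inserted point is improving. The next corral contains it, and its point has smaller norm. The inclusion $Q\subseteq \mathrm F(u)$ is maintained.

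Once $u=0$, every later $\tau$ is zero, and the inserted point minimizes $X^\top V$ over all of $P$.

Call a corral with point $X\neq0$ an *equilibrium* if $X^\top V\le\|X\|^2$ for all $V\in P$. The name comes from mechanics: a polytope with center of mass at the origin can rest on such a set (cf. [1, 4]).

**Lemma 2.1:** *Suppose that $0\notin P$ and that $0$ is interior to $\mathrm C(P)$. Every run has a major cycle in which $u=0$ after the update in Step 1. The first such cycle begins with a singleton or an equilibrium.*

(Proof) The run has at least one cycle. It ends with $X=0\in\mathrm F(u)$, which forces $u=0$. Consider the first cycle whose updated normal is zero. If $u$ was already zero, this is the first cycle of the run and $Q$ is a singleton. Otherwise $u=-\tau X$ with $\tau>0$ before the update, and $X\in\mathrm F(u)$ is the equilibrium condition. □

**Lemma 2.2:** *Let $\Phi=\mathrm F(u)$ be a $k$-dimensional simplex whose vertices form a corral. From some start the algorithm reaches this corral, with normal $u$, in $k$ major cycles. The initial normal can be taken arbitrarily close to $u$.*

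(Proof) We use induction on $k$; the case $k=0$ is trivial. Let $X_\Phi$ be the point of the corral. The largest ball in $\Phi$ centered at $X_\Phi$ touches a facet $\Psi$ at a point $X_\Psi$. A ball has only one supporting hyperplane at a boundary point, so $X_\Psi$ is in the relative interior of $\Psi$. By the Pythagorean theorem $X_\Psi$ is the minimum-norm point of $\mathrm A(\Psi)$. Thus the vertices of $\Psi$ form a corral.

The function $X_\Psi^\top V$ equals $\|X_\Psi\|^2$ on $\Psi$, while $X_\Psi^\top X_\Phi=\|X_\Phi\|^2<\|X_\Psi\|^2$. On $\Phi$ it is therefore maximized exactly on $\Psi$. It is minimized only at the opposite vertex, which is improving.

For small $\tau>0$ it follows that $\mathrm F(u-\tau X_\Psi)=\Psi$. By induction we can reach $\Psi$ with this normal in $k-1$ cycles. The next rotation stops at $u$ and inserts the opposite vertex. □

**Theorem 2.3:** *If the minimal face $\Phi$ of $\mathrm C(P)$ containing the solution $X^*$ is a simplex, then $\nu(P)\le\dim\Phi\le n$. If $X^*\ne0$, this bound is achieved without lifting.*

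(Proof) The vertices of $\Phi$ form a corral. Apply Lemma 2.2 to any $u$ with $\mathrm F(u)=\Phi$. If $X^*\neq0$, replace $u$ by $X^*+\delta u$ with small $\delta>0$. This normal also defines $\Phi$, and all nearby normals give separating hyperplanes. □

## 3. Long Runs of a Weighted Primal Algorithm

Let $p=(p_1,\dots,p_N)$ be points in $\mathbf R^d$ with positive weights $\omega_j$. An *$\omega$-run* starts at a point of largest weight. At the current point $x$ it inserts a $p_j$ maximizing $\omega_j(\|x\|^2-x^\top p_j)$ and performs Steps 2 and 3. It stops when no point is improving.

Call a nonempty index set $I$ *independent* if the points $p_j$ $(j\in I)$ are affinely independent. Write the minimum-norm point of their affine hull as

$$x_I=\sum_{j\in I}\alpha^I_jp_j,\qquad \sum_{j\in I}\alpha_j^I=1 .$$

**Lemma 3.1:** *Let $R$ be a finite set and $P_1,\dots,P_N$ be points in another Euclidean space, and let $\theta_1,\dots,\theta_N>0$. Suppose that for each independent $I$ the set $Q_I=R\cup\{P_j\mid j\in I\}$ is affinely independent. Suppose also that the minimum-norm point of $\mathrm A(Q_I)$ has positive coefficients on $R$ and coefficient $\sigma_I\alpha^I_j/\theta_j$ on $P_j$, where $\sigma_I>0$.*

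*Then $Q_I$ is a corral if and only if $I$ is. If inserting an improving point $p_j$ leads from the corral $I$ to $I'$, then inserting $P_j$ leads from $Q_I$ to $Q_{I'}$.*

(Proof) The first assertion is immediate. During Steps 2 and 3 the current point is a convex combination of minimum-norm points of sets $\mathrm A(Q_J)$. Hence its coefficients on $R$ are positive, and its coefficients $\lambda_j$ on the $P_j$ satisfy $\sum\theta_j\lambda_j>0$.

The map $\lambda\mapsto(\theta_j\lambda_j/\sum_i\theta_i\lambda_i)_j$ preserves signs and maps segments monotonically onto segments. It sends the minimum-norm point of $\mathrm A(Q_J)$ to $\alpha^J$. So the same coefficients vanish first in both executions of Step 3. □

The next lemma uses the idea of [5] of replacing a point that leaves and re-enters the corral by a copy of a smaller instance. We need a version which surrounds the origin and is a simplex when $r=1$.

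**Lemma 3.2:** *For $k\ge0$ and $r\ge1$ there are $2rk+1$ weighted points in $\mathbf R^{2k}$ whose only $\omega$-run visits $3(r+1)^k-2$ corrals. There are also $2rk+2$ weighted points in $\mathbf R^{2k+1}$ whose only $\omega$-run visits $4(r+1)^k-2$ corrals. In both cases the origin is interior to the hull, and the data are rational and computable in time polynomial in $k$ and $r$.*

(Proof) We first use the least-index rule, which starts at $p_1$ and inserts the first improving point. Let $T(p)$ be the number of corrals visited. In the plane define

$$g_0=(6,0),\qquad g_i=2^{1-i}\big((-1)^{i+1},2\big)\quad(1\le i<2r),\qquad g_{2r}=-g_0-g_{2r-1}.$$

Given a list $p$ with the origin interior to its hull, form the list

$$p^+:\quad (p_1,g_0),\dots,(p_N,g_0),\ (0,g_1),\dots,(0,g_{2r}).$$

Its hull again has the origin in its interior. We call the first $N$ points *old* and write $g_i$ for $(0,g_i)$. We claim that

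$$T(p^+)=(r+1)T(p)+2r.\tag{3.1}$$

The run first copies the run on $p$ and arrives at $(0,g_0)$. There the first improving point is $g_1$. We show that $g_1,\dots,g_{2r}$ enter in turn, and that the run on $p$ is copied again after each even index.

*Odd $i$.* We have $g_i^\top g_j>\|g_i\|^2$ for $0\le j<i$. So $g_i$ is the minimum-norm point in the hull of itself and all earlier points. The new corral contains $g_i$ and must be $\{g_i\}$. No earlier point is improving there, but $g_{i+1}$ is.

*Even $i$.* If $i<2r$, then $g_i^\top g_{i-1}>\|g_i\|^2$, and the insertion gives the corral $R=\{g_i\}$. If $i=2r$, then $g_i^\top g_{i-1}<0$, and it gives $R=\{g_{2r-1},g_{2r}\}$. In both cases $R\cup\{g_0\}$ is a corral in the plane. Indeed, $g_0^\top g_i<0$ in the first case, and the centroid is the origin in the second.

Let $f_0$ and $f_1$ be the points of the planar corrals $R$ and $R\cup\{g_0\}$. Let $\mu>0$ be the coefficient of $g_0$ in $f_1$. Consider affine combinations of $R$ and the old points indexed by an independent $I$. If the old points have total coefficient $\sigma$, the least squared norm is

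$$\sigma^2\|x_I\|^2+(1-\sigma/\mu)^2\|f_1-f_0\|^2+\|f_1\|^2 ,$$

attained at $X=(\sigma x_I,\ f_0+(\sigma/\mu)(f_1-f_0))$. The optimal $\sigma$ lies in $(0,\mu]$, so Lemma 3.1 applies with $\theta_j=1$. At the optimum,

$$X^\top(p_j,g_0)-\|X\|^2=\sigma\,(x_I^\top p_j-\|x_I\|^2).$$

At $R$ all old points are improving, since $f_0^\top f_1=\|f_1\|^2<\|f_0\|^2$. Hence the first old point enters, the run on $p$ is copied, and we arrive at $(0,f_1)$.

For $i=2r$ this is the origin. For $i<2r$ put $s=2^{1-i}$. Then $f_1$ is a positive multiple of $(2s,6+s)$. The inner product of this vector with $g_j$ is $12s$ for $j=0,i$, exceeds $12s$ for $0<j<i$, and is $6s+2s^2<12s$ for $j=i+1$. So $g_{i+1}$ enters next. This proves (3.1).

Apply $p\mapsto p^+$ a total of $k$ times. Begin either with the point of $\mathbf R^0$, where $T=1$, or with the list $1,-1$ in $\mathbf R$, where $T=2$. Since $T+2$ is multiplied by $r+1$ each time, we obtain the stated counts.

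By Cramer's rule, all positive values of $\|x_I\|^2-x_I^\top p_j$ lie in $[2^{-\beta},2^\beta]$ for an integer $\beta$ polynomial in $k$ and $r$. With $\omega_j=2^{(2\beta+1)(N-j)}$ the only $\omega$-run is the least-index run. □

## 4. Polytopes with No Good Initial Hyperplane

We build a polytope in which a given weighted instance becomes active only when two further points $P_a$ and $P_b$ are both in the corral. No equilibrium will contain both. By Lemma 2.1, the rotations then cannot do any part of the weighted run in advance.

The data of the construction are as follows.

(1) Weighted points $p_1,\dots,p_N$ in $\mathbf R^d$, $d\ge1$, with the origin interior to their hull. Scaling all points or all weights does not change the $\omega$-runs. So we assume that the hull contains the unit ball, and that $\omega_j\ge3\sum_{i\in I}|\alpha_i^I|$ for all $j$ and all independent $I$. In particular $\omega_j\ge3$.

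(2) A number $\varepsilon$ with $0<\varepsilon\le1/100$. Put $\eta=\varepsilon^2/10$.

(3) A set $Z=\{\pm z_1,\dots,\pm z_\ell\}$, where $z_1,\dots,z_\ell$ is a basis of $\mathbf R^\ell$, such that

$$\Delta:=\max\{\|\zeta\|^2\mid \zeta^\top z\le3\ \ (z\in Z)\}\le3 .$$

The set $Z$ is needed only in Section 5. For (1.2) we take $\ell=0$ and $\Delta=0$.

Let $a=(1,0)$, $b=(2,1)$ and $c=-a-b$. Let $e$ be the last unit vector of $\mathbf R^{d+1}$. Put $q_j=(p_j,1)$ for $1\le j\le N$, and $q_0=-e$. The passage from $p_j$ to $q_j$ is the usual link between Wolfe's algorithm and nonnegative least squares (see [6, 8]). In $\mathbf R^2\times\mathbf R^{d+1}\times\mathbf R^\ell$ define

$$s_a=(a,0,0),\quad s_b=(b,0,0),\quad s_j=(c,q_j/\varepsilon,0)\ \ (0\le j\le N),\quad s_z=(c,0,z)\ \ (z\in Z),$$

$$t=(-\varepsilon c,\ \eta e,\ 0).$$

Below, $i$ ranges over all these subscripts, and $\omega_i=3$ for $i\notin\{1,\dots,N\}$. Choose

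$$D\ge\max_i\|s_i\|,\qquad H=4D,\qquad \Omega>(1+6D)\max_i\omega_i .$$

Note that $\|s_i\|\ge1$, $D\ge100$ and $\|t\|<0.04$. The set $P\subset\mathbf R^n$, where $n=d+\ell+4$, consists of the $N+2\ell+5$ points

$$B=(-t,-H),\qquad P_i=B+\omega_i(s_i,H),\qquad G=B+\Omega\,(0,H).\tag{4.1}$$

For rational data the scale factors in (1) have polynomial size by Cramer's rule. Hence $P$ can be computed in polynomial time.

We first record an estimate. If $y=(y_1,y_2,y_3)$ satisfies $y^\top s_i\le1$ for all $i$, then

$$\|y_2\|\le7\varepsilon,\qquad\|y_3\|^2\le\Delta,\qquad\|y\|\le6,\qquad t^\top y<0.03.\tag{4.2}$$

To see this, note that the hull of the $q_j$ contains the ball of radius $1/\sqrt5$ about the origin. Thus $y_1^\top a$, $y_1^\top b$ and $y_1^\top c$ are all at most $1$. So $y_1$ lies in the triangle with vertices $(1,-1)$, $(1,-4)$, $(-2,5)$, and $y_1^\top c\ge-2$. This gives $y_2^\top q_j\le3\varepsilon$ and $y_3^\top z\le3$, and (4.2) follows.

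By (4.2), both $0$ and $t$ are interior to the hull $S$ of the $s_i$. The set $\mathrm C(P)-B$ contains the pyramid with apex $0$ and base $2(S\times\{H\})$. This pyramid has $-B=(t,H)$ in its interior. Hence the origin is interior to $\mathrm C(P)$, and Lemma 2.1 applies.

We write a point of $\mathbf R^n$ as $X=(x,h)$, where $h$ is the last coordinate.

**Lemma 4.1:** *If $X$ is the point of a corral without $B$, then $B$ is the unique minimizer and $G$ the unique maximizer of $X^\top V$ over $P$. Once $B$ belongs to a corral of a run, it belongs to all later ones.*

(Proof) Every point of $P\setminus\{B\}$ satisfies $\|x\|\le h$ and $h\ge2H$. So does $X$, by convexity. Therefore

$$0<3D\omega_ih\le X^\top(P_i-B)\le5D\omega_ih<4D\Omega h=X^\top(G-B).$$

Also $\|X\|\ge2H>\|B\|$, whereas the point of a corral containing $B$ has norm at most $\|B\|$. □

**Lemma 4.2:** *Let $Q$ be a corral containing $B$. Suppose that $Q$ is an equilibrium, or that $Q\subseteq\{B,P_i\}$ for some $i$. Then $G\notin Q$, and $G$ is the unique minimizer of $X^\top V$ over $P$.*

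(Proof) Put $\gamma=-Hh$. Then

$$X^\top(P_i-B)=\omega_i(x^\top s_i-\gamma),\qquad X^\top(G-B)=-\Omega\gamma.\tag{4.3}$$

By the choice of $\Omega$, it suffices to prove $\gamma>0$ and $\|x\|\le6\gamma$.

For an equilibrium, $x^\top s_i\le\gamma$ for all $i$. Since $0$ is interior to $S$ and $X\ne0$, we have $\gamma>0$. Now apply (4.2) to $x/\gamma$. This covers $Q=\{B\}$, which is an equilibrium.

For $Q=\{B,P_i\}$ we have $X=B+w(s_i,H)$, where

$$w=\frac{t^\top s_i+H^2}{\|s_i\|^2+H^2}\in(0,1).$$

Then $\|x\|\le1.04\|s_i\|$ and $\gamma=H^2(1-w)\ge(\|s_i\|^2-t^\top s_i)/2\ge0.48\|s_i\|$. □

**Lemma 4.3:** *If $\Delta\le3-20\varepsilon$, then no equilibrium contains all of $B$, $P_a$ and $P_b$.*

(Proof) Suppose that $Q$ is such an equilibrium. By the preceding proof, $G\notin Q$ and $X=\gamma(y,-1/H)$ with $\gamma>0$. Here $y^\top s_i\le1$ for all $i$, with equality for $P_i\in Q$. In particular $y_1=(1,-1)=3a-b$. From $X^\top B=\|X\|^2$ we get

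$$\gamma=\frac{1-t^\top y}{\|y\|^2+H^{-2}}.\tag{4.4}$$

Write $X=B+\sum w_i(s_i,H)$, summing over $P_i\in Q$, so that

$$\gamma y+t=\sum w_is_i.\tag{4.5}$$

Let $\sigma=\sum_{i\ne a,b}w_i$. The first block of (4.5) gives

$$w_a=\sigma+\varepsilon+3\gamma,\qquad w_b=\sigma+\varepsilon-\gamma.\tag{4.6}$$

For $P_i\in Q$ with $i\neq a,b$ we have $(0,y_2,y_3)^\top s_i=1-y_1^\top c=3$. Multiplying (4.5) by $(0,y_2,y_3)$ therefore gives $3\sigma=\gamma(\|y_2\|^2+\|y_3\|^2)+\eta e^\top y_2$. Hence

$$3w_b=\gamma\,(\|y_2\|^2+\|y_3\|^2-3)+3\varepsilon+\eta\, e^\top y_2.\tag{4.7}$$

By (4.2) and (4.4), $\gamma>0.97/5.1>1/6$. The expression in parentheses in (4.7) is at most $49\varepsilon^2-20\varepsilon\le-19\varepsilon$. Thus $3w_b\le-\varepsilon/6+0.7\varepsilon^3<0$, which is impossible in a corral. □

We next consider affinely independent sets $Q$ containing both $B$ and $G$. The minimum-norm point of $\mathrm A(Q)$ is $X=(x,0)$, where $x=-t+\sum_{P_i\in Q}w_is_i$ and $w$ minimizes $\|x\|$. For every $i$,

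$$X^\top P_i-\|X\|^2=\omega_i\,x^\top s_i.\tag{4.8}$$

The coefficient of $P_i$ in $X$ is $w_i/\omega_i$, and that of $G$ is $(1-\sum w_i)/\Omega$. Consequently the coefficients of $B$ and $G$ are positive whenever

$$0\le\sum w_i<1\quad\text{and}\quad\sum|w_i|/\omega_i\le1/2.\tag{4.9}$$

Put $R=\{B,G,P_a,P_b\}$. For independent $I\subseteq\{1,\dots,N\}$ put $Q_I=R\cup\{P_j\mid j\in I\}$.

**Lemma 4.4:** *Suppose that $u=0$ and that the current corral $Q$ contains $B$ and $G$, but not both $P_a$ and $P_b$. Then the corral $R$ is reached after one or two major cycles.*

(Proof) Let a bar denote projection onto the orthogonal complement of whichever of $s_a,s_b$ has its point in $Q$. If neither does, the bar is the identity. The projected vector $\bar c$ has squared norm $10$, $1$ or $1/5$. Hence

$$\bar t^\top\bar s_i\le-\varepsilon/5+\eta/\varepsilon<0\qquad(i\ne a,b).$$

We have $x=-\bar t+v$, where $v=\sum_{i\ne a,b}w_i\bar s_i$ and $x^\top v=0$. If this sum were nonempty, then $\|v\|^2=\bar t^\top v<0$. So $Q\subset R$ and $x=-\bar t\neq0$. By (4.8), only $P_a$ or $P_b$ can be inserted.

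The sets $\{B,G,P_a\}$, $\{B,G,P_b\}$ and $R$ have $w_a=3\varepsilon$, $w_b=7\varepsilon/5$ and $w_a=w_b=\varepsilon$, respectively. By (4.9) all three are corrals, so no point is deleted. □

**Lemma 4.5:** *The set $Q_I$ is a corral if and only if $I$ is, and its point is zero if and only if $x_I=0$. If $u=0$ and the current corral is $R$, then the remaining corrals of the run are the sets $Q_I$, where $I$ goes through the corrals of an $\omega$-run.*

(Proof) The vectors $s_a$, $s_b$ and $s_j$ $(j\in I)$ are linearly independent, so $Q_I$ is affinely independent. Put $\sigma=\sum_{j\in I}w_j$. The choice $w_a=w_b=\varepsilon+\sigma$ makes the first block of $x$ zero.

For given $\sigma$, the second block is shortest when $w_j=\sigma\alpha_j^I$. Its squared norm is then $(\sigma/\varepsilon)^2\|x_I\|^2+(\sigma/\varepsilon-\eta)^2$. Minimizing over $\sigma$ gives

$$\sigma=\varepsilon\kappa_I,\qquad \kappa_I=\frac{\eta}{1+\|x_I\|^2},\qquad x=\big(0,\ \kappa_I(x_I,-\|x_I\|^2),\ 0\big).$$

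We have $\sum w_i=2\varepsilon+3\sigma$. By the normalization in (1), $\sum|w_i|/\omega_i\le2(\varepsilon+\sigma)/3+\sigma/3$. So (4.9) holds, and Lemma 3.1 applies with $\theta_j=\omega_j$. By (4.8),

$$X^\top P_j-\|X\|^2=(\kappa_I/\varepsilon)\,\omega_j\,(x_I^\top p_j-\|x_I\|^2)\qquad(1\le j\le N).$$

Moreover $x^\top s_0\ge0$ and $x^\top s_z=0$, so no other point is improving. Step 1 therefore follows the weighted rule.

At $R$ itself we have $x=(0,-\eta e,0)$. The right-hand side of (4.8) equals $-\omega_j\eta/\varepsilon$ for $1\le j\le N$ and is nonnegative for the other subscripts. So the first point inserted has largest weight. □

**Theorem 4.6:** *Suppose that $\Delta\le3-20\varepsilon$. Then every run of the dual algorithm on (4.1) ends with a copy of a complete $\omega$-run. If every $\omega$-run visits at least $T$ corrals, then $\nu(P)\ge T+2$.*

(Proof) Let $Q$ be the singleton or equilibrium given by Lemma 2.1. From this cycle on, each inserted point minimizes $X^\top V$ over all of $P$. By Lemma 4.1, an equilibrium without $B$ can only be $\{G\}$. There are thus three cases.

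(i) If $B\in Q$, then $G$ is inserted by Lemma 4.2. By Lemma 4.3, $Q$ does not contain both $P_a$ and $P_b$.

(ii) If $Q=\{G\}$, then $B$ is inserted and the new corral is $\{B,G\}$.

(iii) If $Q=\{P_i\}$, then $B$ is inserted. In the next cycle $G$ is inserted, by Lemma 4.2.

Since $B$ is never deleted, in each case we obtain a corral to which Lemma 4.4 applies. Hence $R$ is reached, after at least two cycles in all. By Lemma 4.5, one more cycle follows for each corral of an $\omega$-run. □

**Theorem 4.7:** *For all $k,r\ge1$ there is a set $P$ of $2rk+6$ points in $\mathbf R^{2k+4}$ with $\nu(P)\ge3(r+1)^k$. For every $n\ge5$ there is a set $P$ of $n+2$ points in $\mathbf R^n$, any $n+1$ of them affinely independent, with $\nu(P)\ge2^{(n-1)/2}$. In both cases the origin is interior to $\mathrm C(P)$, and the coordinates are integers whose length is polynomial in the number of points.*

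(Proof) Apply Theorem 4.6, with $\ell=0$ and $\varepsilon=1/100$, to the instances of Lemma 3.2, and clear denominators. This gives the first assertion. For $r=1$ we obtain $n+2$ points, with $\nu(P)\ge3\cdot2^k$ if $n=2k+4$ and $\nu(P)\ge4\cdot2^k$ if $n=2k+5$.

In that case $S$ is a simplex, so $\sum\mu_is_i=0$ with all $\mu_i>0$ and $\sum\mu_i=1$. Up to a factor, the only affine dependence of $P$ is

$$\sum_i(\mu_i/\omega_i)(P_i-B)=(G-B)/\Omega .$$

Since $\Omega>\max_i\omega_i$, every point occurs in it with a nonzero coefficient. Hence any $n+1$ points are affinely independent. □

For the first family, the number of subsets with at most $n+1$ points is at most $(3r+3)^{2k+5}$. This is the upper bound mentioned in Section 1.

It should be noted that the flatness of the lift is inessential. Add to $P'$ any point with last coordinate greater than $1$. The result is a full-dimensional polytope that avoids the origin. Start the algorithm, without further lifting, from any separating supporting-hyperplane.

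The final normal is a positive multiple of $(0,1)$. In the first cycle whose updated normal has this form, the corral lies in $P'$. By the proof of Lemma 2.1 it is a singleton or the lift of an equilibrium. The added point cannot enter afterwards, so the same lower bounds hold.

## 5. The Hardness of Choosing an Initial Hyperplane

The hypothesis on $\Delta$ in Theorem 4.6 is nearly sharp. When $\Delta$ reaches $3$, there is an equilibrium from which the algorithm finishes in one cycle.

**Lemma 5.1:** *If $N=d+1$ and $\Delta=3$, then the set (4.1) satisfies $\nu(P)\le n$.*

(Proof) Let $\zeta$ be a vertex of the parallelotope in (3) with $\|\zeta\|^2=3$. Put

$$Z^*=\{z\in Z\mid\zeta^\top z=3\},\qquad K=\{a,b,1,\dots,N\}\cup Z^*,\qquad y=((1,-1),3\varepsilon e,\zeta).$$

Then $y^\top s_i=1$ for $i\in K$, and $y^\top s_i=-5$ otherwise. The $n-1$ vectors $s_i$ $(i\in K)$ are linearly independent. Hence $Q=\{B\}\cup\{P_i\mid i\in K\}$ is the vertex set of a facet of $\mathrm C(P)$ which is a simplex. Its outer normal is $(y,-1/H)$.

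The minimum-norm point of $\mathrm A(Q)$ is $X=\gamma(y,-1/H)$, with $\gamma>0$ given by (4.4). Write $X=B+\sum_{i\in K}w_i(s_i,H)$. The derivation of (4.5)–(4.7) used neither the signs of the $w_i$ nor the bound on $\Delta$, so these identities hold here. We check that all coefficients are positive.

The second block of (4.5) says that $\sum_{j=1}^N w_jq_j$ is a positive multiple of $e$. So these $w_j$ are a positive multiple of the barycentric coordinates of the origin in $p$, and they are positive.

The third block says that $\sum_{z\in Z^*}w_zz=\gamma\zeta$. For $z\in Z^*$ let $\zeta'$ be the vertex adjacent to $\zeta$ with $z^\top\zeta'=-3$. Since $\|\zeta'\|\le\|\zeta\|$ and $\zeta'\ne\zeta$, we have $6w_z=\gamma\zeta^\top(\zeta-\zeta')>0$.

Next, $w_a>0$ by (4.6) and $w_b>0$ by (4.7). Finally, the last coordinate of $X$ is negative, so $\sum w_i<1$ and the coefficient of $B$ is positive. Thus $Q$ is an equilibrium, and $\mathrm C(Q)=\mathrm F(-X)$.

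By Lemma 2.2, some start reaches $Q$ with $u=-X$ in $n-1$ cycles. The next rotation gives $u=0$, and $G$ is inserted by Lemma 4.2. The set $Q\cup\{G\}$ contains $Q_{\{1,\dots,N\}}$, whose hull contains the origin by Lemma 4.5. Hence this cycle ends with $X=0$. □

Maximizing the Euclidean norm over a parallelotope is known to be NP-hard [3]. We give the reduction in the form needed here.

**Theorem 5.2:** *It is NP-hard to distinguish $\nu(P)\le n$ from $\nu(P)\ge2^{n/3}$, even for sets $P$ of at most $2n$ integer points in $\mathbf R^n$ with the origin interior to their hull.*

(Proof) The NP-complete partition problem asks whether a given nonzero vector $v\in\mathbf Z^\ell$ satisfies $v^\top\chi=0$ for some $\chi\in\{-1,1\}^\ell$. By appending zeros to $v$, we may assume that $\ell=3L^2$ for a positive integer $L$. With $E$ the identity matrix, put

$$M=\frac1L\Big(E-\frac{vv^\top}{2\|v\|^2}\Big),\qquad\varepsilon=\frac1{100L^2\|v\|^2}.$$

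The matrix $M$ is nonsingular. Let $z_1,\dots,z_\ell$ be the rows of $3M^{-1}$. The parallelotope in (3) then has the vertices $M\chi$, and

$$\|M\chi\|^2=3-\frac{3(v^\top\chi)^2}{4L^2\|v\|^2}.$$

So $\Delta=3$ if the answer is yes, and $\Delta\le3-20\varepsilon$ if it is no.

Take for $p$ the simplex in $\mathbf R^{2k}$ from Lemma 3.2, with $r=1$ and $k=\ell+4$. Then (4.1) consists of $4k-2$ points in dimension $n=3k$. It can be constructed, with denominators cleared, in polynomial time.

If the answer is yes, Lemma 5.1 gives $\nu(P)\le n$. If it is no, Theorem 4.6 gives $\nu(P)\ge3\cdot2^k>2^{n/3}$. □

**Corollary 5.3:** *Let ties in Step 1 be broken by any polynomial-time rule. Unless $\mathsf P=\mathsf{NP}$, no polynomial-time procedure finds, for every integer input with $\nu(P)\le n$, a rational start from which the dual algorithm stops after polynomially many major cycles.*

(Proof) Polynomially many cycles can be simulated in polynomial time. Indeed, points of corrals have polynomial size, and a cycle that inserts $V$ replaces $u$ by

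$$u-\frac{u^\top(V-X)}{X^\top(V-X)}\,X .$$

This multiplies $u$ by a rational matrix of polynomial size.

Now apply such a procedure, within its time bound, to the instance of Theorem 5.2. Simulate the algorithm up to the promised number of cycles. For large $n$ the simulation finishes exactly when the partition problem has answer yes. □
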